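# OPTIMAL DIMENSION-FREE LEARNING OF A COMMON MINIMIZER ON EVERY DYNAMIC DIFFUSION NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider nodes that observe time-varying convex costs with known minimum values and a common minimizer, and that communicate over arbitrarily changing directed links. We give a diffusion algorithm that needs no information about the network and sends $O(\log i)$ vectors in round $i$. Its squared errors, counted once for each period in which all nodes hear from each other, have a bounded sum. The bound is independent of the number of nodes, the dimension, and the lengths of the periods. For Lipschitz costs in high dimension, we prove lower bounds for each individual graph sequence, even against algorithms that know the sequence and send unlimited messages. The algorithm matches them exactly for the costs that nodes incur on their own data, and up to a constant for the worst cost in each period. For the costs that two nodes incur on each other's data, it matches them up to a logarithmic factor and a vanishing term, with high probability, when the inputs are fixed in advance. A variant for inconsistent data tunes the set inflation used in acoustic source localization.

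*Index Terms*— distributed algorithms, adaptive networks, online convex optimization, minimax optimality

## 1. INTRODUCTION

Diffusion networks are meant for environments in which neither the data nor the links can be predicted. Sensors move, packets are jammed, and a transmitter may never learn who heard it. The basic question is how well nodes can learn on the network that actually occurs, and how much they lose by not knowing that network in advance.

Cavalcante, Yamada, and Mulgrew [1] posed this learning problem for time-varying convex costs with a common minimizer. They alternate a step of the adaptive projected subgradient method [2] with multiplication by a consensus matrix, and they obtain asymptotic optimality and consensus. No rate is given, and their consensus result requires a strongly connected graph in every round.

Later work relaxes these conditions in different directions. For fixed sets or operators, connectivity over windows of bounded length suffices [3, 4]. Fixed sums without a common minimizer can be minimized on such directed networks if the nodes know their out-degrees [5] or the network size [6], with worst-case constants exponential in that size. Cutting-plane and core-set consensus [7, 8] allow unbounded windows, but they treat fixed problems. For time-varying costs that need not share a minimizer, nearly optimal regret is known on fixed undirected graphs [9, 10]. Those methods are tuned to the spectral gap, and their optimality refers to the worst graph with that gap.

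Here we determine the dimension-free limits of the problem in [1] on every graph sequence, and we approach them with a single algorithm. Theorem 1 bounds three kinds of error. Theorem 2 shows that, for Lipschitz costs in high dimension, these bounds are respectively exact, tight up to a constant, and tight up to a logarithm. The last of the three upper bounds holds with high probability for inputs fixed in advance. To our knowledge, no earlier diffusion algorithm has guarantees of this kind. Theorem 3 treats inconsistent data.

Several ingredients are borrowed. Our combination rule is the optimal quadratic averaging of [11], a weighted form of the smallest-enclosing-ball rule used for agreement in [12]. The random labels follow least-element sketches [13], and the dyadic memory resembles sliding-window summaries [14]. The lower bounds extend the repetition argument for delayed prediction [15]. The new idea is to index memory and communication by the *progress of learning* instead of by time.

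## 2. BASIC TOOLS IN CONVEX ANALYSIS

We work in $\mathbb R^M$ with the Euclidean norm and write $\partial\Theta(x)$ for the subdifferential of a convex function $\Theta:\mathbb R^M\to\mathbb R$.

A *record* is a pair $c=(x,p)\in\mathbb R^M\times\mathbb R$, with *point* $x$ and *progress* $p$. Distances to a record refer to its point. We associate with $c$ the function
$$q_c(h):=\|h-x\|^2+p.$$
The *fusion* of a finite nonempty set $S$ of records is the record $\hat c=(\hat x,\hat p)$, where $\hat x$ is the unique minimizer of $\max_{c\in S}q_c$ and $\hat p$ is the minimum value. By duality, it is computed by a convex quadratic program in $|S|$ variables.

**Lemma 1** *(Properties of records)*

1. *For every $(x,p)\in S$, we have $\|\hat x-x\|^2\le\hat p-p$.*
2. *The point $\hat x$ is a convex combination of the points of $S$, and $q_{\hat c}\le\max_{c\in S}q_c$.*
3. *Let $\Theta$ be convex with finite infimum $\Theta^\star$, let $c=(x,p)$, and let $g\in\partial\Theta(x)$. Define*
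$$s:=\frac{\Theta(x)-\Theta^\star}{\|g\|},\qquad c':=\Big(x-s\frac{g}{\|g\|},\ p+s^2\Big),\tag{1}$$
*with $s:=0$ and $c':=c$ if $g=0$. Then $q_{c'}(h^\star)\le q_c(h^\star)$ for every minimizer $h^\star$ of $\Theta$. In particular, $s\le\|x-h^\star\|$, and the step does not increase the distance to $h^\star$.*

*Proof.* Item 1 restates $q_c(\hat x)\le\hat p$. For item 2, optimality gives convex weights $\lambda_c$, supported on the records with $q_c(\hat x)=\hat p$, such that $\sum_c\lambda_c\nabla q_c(\hat x)=0$. Thus $\hat x$ is the corresponding average of the points, and $\sum_c\lambda_cq_c=q_{\hat c}$. For item 3, the subgradient inequality gives $\langle g,x-h^\star\rangle\ge s\|g\|$. The step therefore lowers the squared distance to $h^\star$ by at least $s^2$. ∎

## 3. PROPOSED ALGORITHM

### 3.1. Problem formulation

There are $N$ nodes, which share the round index $i=0,1,\dots$. We write $(k,l)\in\mathcal E[i]$ if node $l$ receives the broadcast of node $k$ in round $i$. Every node receives its own broadcast. The edge sets are otherwise arbitrary.

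In round $i$, node $k$ holds an estimate $h_k[i]$. It then observes the value and a subgradient at $h_k[i]$ of a convex cost $\Theta_k[i]:\mathbb R^M\to[0,\infty)$. As in [1], it knows the infimum $\Theta_k^\star[i]$. Let $s_k[i]$ be the resulting step length in (1), and define the error
$$\xi_{jk}[i]:=s_k[i]+\|h_j[i]-h_k[i]\|.$$
This error bounds the disagreement. If the subgradients of the costs at the estimates have norm at most $G$, it also bounds the cost of node $j$ on the data of node $k$:
$$\Theta_k[i](h_j[i])-\Theta_k^\star[i]\le G\,\xi_{jk}[i].\tag{2}$$
Summing (2) over $k$ bounds the target cost $\Theta[i]:=\sum_k\Theta_k[i]$ at every node.

An *event* is a pair $u=(k,i)$, and we abbreviate $h_u=h_k[i]$, $\Theta_u=\Theta_k[i]$, and so on. A *path* consists of steps $(k,i)\to(l,i+1)$ with $(k,l)\in\mathcal E[i]$. We write $u\prec v$ if a path with at least one step leads from $u$ to $v$, and $u\preceq v$ if $u\prec v$ or $u=v$. This is the usual causal order [16]. A *chain* is a sequence $u_1\prec u_2\prec\cdots$.

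**Definition 1** *(Epochs) Given $t_0$, let $t_{m+1}$ be the first time $t$ such that $(k,t_m)\prec(l,t)$ for all nodes $k,l$. Epoch $m$ consists of the rounds $t_m\le i<t_{m+1}$. It is complete if $t_{m+1}<\infty$, and its error is*
$$E_m:=\max_{t_m\le i<t_{m+1}}\ \max_{j,k}\ \xi_{jk}[i].$$

**Definition 2** *(Round trips) The round trip of node $j$ through an event $u=(k,i)$ is the pair $(\sigma,\tau)$ given as follows. The time $\sigma$ is the last $t$ with $(j,t)\preceq u$, or $0$ if there is none. The time $\tau$ is the first $t$ with $u\prec(j,t)$, or $\infty$ if there is none. Thus $\sigma\le i<\tau$.*

### 3.2. Diffusion indexed by progress

Two examples show the obstacles that an algorithm must overcome.

**Example 1** *(Dilution)* Run the algorithm of [1] from zero on the complete graph, with any admissible weights and step sizes. Give node 1 the cost $|h^{(n)}-2\varepsilon|$, where $h^{(n)}$ is a coordinate not used before, and give the other nodes zero cost. Let $y\in\mathbb R^N$ collect this coordinate over the nodes. A local step increases $\|y\|$ by at most $4\varepsilon$, and mixing does not increase it. Hence some node has target cost at least $\varepsilon$ for more than $\sqrt N/4$ rounds. This can be repeated $\lfloor R^2/(4\varepsilon^2)\rfloor$ times with a common minimizer of norm at most $R$. The number of inaccurate epochs therefore grows with $N$.

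**Example 2** *(Drift)* Take two nodes in the plane, the second with zero cost. The cost of the first is the distance to a line through the origin. Between meetings $m$ and $m+1$ of the nodes, the line makes a full turn in $n_m=2^{m+3}$ equal steps. Start both nodes at the same nonzero point of the line. Under (1), the first estimate follows the line and shrinks by the factor $\cos^{n_m}(2\pi/n_m)$ per turn. These factors have a positive product. Thus consensus fails, whatever convex combinations the nodes take when they meet.

In our algorithm, node $k$ holds a record $c_k[i]=(h_k[i],p_k[i])$. Fusion never lowers progress, which prevents dilution. To prevent drift, the nodes keep and fuse a few old records. By Lemma 1, an estimate can then move far from these records only by making progress.

**Definition 3** *(Cells) The cells are the interval $[0,\infty)$, of scale $\infty$, and the intervals*
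$$[\,n2^r,\ (n+2)2^r\,),\qquad n\ge1\text{ odd},\quad r\in\mathbb Z,$$
*of scale $2^r$. Fix any $\rho>0$ and put $\delta[i]:=\rho^2/(i+1)^2$. A cell is active in round $i$ if its scale is at least $\delta[i]$. The event $(k,i)$ occupies a cell if the cell is active in round $i$ and contains $p_k[i]$.*

**Algorithm 1** *Start from $c_k[0]=(h_k[0],0)$, with $h_k[0]$ arbitrary. In round $i$, node $k$ performs the following steps.*

1. *For each cell $I$ that it occupies:*
   - *If it has not occupied $I$ before, it stores $c_k[i]$ as its* anchor *for $I$ and gives this anchor an independent label, uniform on $[0,1]$.*
   - *Its* beacon *for $I$ is the record with the least label among its anchor for $I$ and the beacons for $I$ received in round $i-1$.*

   *It keeps only $c_k[i]$ and these anchors and beacons. We call them the records stored in round $i$.*
2. *It computes $c_k'[i]$ from $c_k[i]$ and $\Theta_k[i]$ by (1).*
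3. *It broadcasts $c_k'[i]$ and its beacons, with their labels and cells.*
4. *It sets $c_k[i+1]$ to the fusion of its anchors and all records received in round $i$, including its own broadcast.*

Cells of equal scale are disjoint, and a bounded cell containing $p$ has scale at most $p$. A node therefore occupies at most
$$2+\max\{0,\log_2(p_k[i]/\delta[i])\}\tag{3}$$
cells. It stores two vectors and sends one vector per cell, in addition to its current record.

**Theorem 1** *(Learning on an arbitrary dynamic network)*
*Suppose that $h^\star$ minimizes $\Theta_k[i]$ for all $k$ and all $i\ge K$, where $K$ is unknown to the nodes. Let $R[i]$ be the largest distance from $h^\star$ to a record stored in round $i$, and put $R:=R[K]$. (For $K=0$, $R=\max_k\|h_k[0]-h^\star\|$.) On every graph sequence, Algorithm 1 has the following properties. Items (a)–(d) hold for every choice of labels that are distinct within each cell.*

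*(a) (Monotone approximation) $R[i]$ is nonincreasing for $i\ge K$, and no progress value exceeds $\max_kp_k[K]+R^2$. In particular, (3) is $O(\log i)$.*

*(b) (Convergence and consensus) For every $k$, $h_k[i]$ converges and $s_k[i]\to0$. Two nodes have the same limit if paths starting at arbitrarily late times lead from each to the other.*

*(c) (Chains) If $K=0$, every chain satisfies $\sum_ns_{u_n}^2\le R^2$.*

*(d) (Epochs) With $t_0=K$,*
$$\sum_{m\text{ complete}}E_m^2\le270\,(R^2+\rho^2).\tag{4}$$

*(e) (Round trips) Let $K=0$ and $\eta\in(0,1)$. Suppose that the graphs, the costs, and the rule for choosing subgradients are fixed before the labels are drawn. Put $p_j[\infty]:=R^2$. With probability at least $1-\eta$, for all $j,k,i$ simultaneously,*
$$\max\{\xi_{jk}[i],\xi_{kj}[i]\}\le17\sqrt\Delta\,\log_2\frac{2N(1+R^2/\Delta)}{\eta},\tag{5}$$
*where $\Delta:=\max\{p_j[\tau]-p_j[\sigma],\delta[i]\}$ and $(\sigma,\tau)$ is the round trip of $j$ through $(k,i)$.*

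By (4), at most $270(R^2+\rho^2)/\varepsilon^2$ complete epochs contain an error above $\varepsilon$, for all $\varepsilon$ at once. If $K=0$ and each epoch has at most $D$ rounds, then (2), (4), and the Cauchy–Schwarz inequality give, at every node $j$,
$$\sum_{i<T}\big(\Theta[i](h_j[i])-\Theta[i](h^\star)\big)\le17NG\sqrt{(R^2+\rho^2)DT}.$$
The algorithm uses none of $N,G,R,D,T$.

### 3.3. Proof of Theorem 1

Lemmas 2–4 do not assume a common minimizer. Their deterministic statements use only that Step 2 raises the progress by $s_k[i]^2$. Throughout, $\theta$ denotes the left endpoint of the cell $I$.

**Lemma 2** *(Properties of cells)*

1. *If $u\prec v$, then $p_v\ge p_u+s_u^2$.*
2. *If $v$ occupies $I$, then $h_v$ is within $\sqrt{p_v-\theta}$ of its anchor for $I$ and of every beacon for $I$ received in the preceding round. In particular, it is within this distance of its own beacon.*
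3. *If $v$ occupies $I$, its beacon has the least label among all anchors for $I$ created at events $u\preceq v$.*
4. *For $\alpha\ge0$ and $\Delta>0$, there is a cell $I(\alpha,\Delta)$ of scale at least $\Delta$ that contains $[\alpha,\alpha+\Delta]$ and satisfies $\alpha+\Delta-\theta\le3\Delta$.*

*Proof.* Item 1 follows by applying Lemma 1(1) along a path. Cells remain active once they are active, so every event on a path between two events occupying $I$ also occupies $I$. In particular, each node occupies $I$ during a single interval of time. Item 3 now follows by induction on the round.

Each record in item 2 has progress at least $\theta$, and it either equals $c_v$ or belongs to the set whose fusion is $c_v$. Hence Lemma 1(1) applies.

For item 4, choose $r$ with $\Delta\le2^r<2\Delta$ and put $\theta=2^r\lfloor\alpha/2^r\rfloor$. Then $\alpha+\Delta-\theta<2^r+\Delta\le\min\{2^{r+1},3\Delta\}$. If $\theta=0$, take $[0,\infty)$. Otherwise $\theta=n2^{r'}$ with $n$ odd and $r'\ge r$, and we take the cell with this left endpoint. ∎

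Write $\bar p_m:=\max_kp_k[t_m]$.

**Lemma 3** *Every complete epoch $m\ge1$ satisfies*
$$E_m^2\le130\max\{\bar p_{m+1}-\bar p_{m-1},\ \delta[t_m]\}.\tag{6}$$

*Proof.* Let $\Delta$ be the maximum in (6). By Lemma 2(1) and the definition of $t_m$, all events in the rounds $t_m,\dots,t_{m+1}$ have progress in $[\bar p_{m-1},\bar p_{m+1}]$. They all occupy $I=I(\bar p_{m-1},\Delta)$.

Every node $k$ has thus created its anchor $a_k$ for $I$ by round $t_m$. By Lemma 2(3), all nodes have the same beacon $b$ for $I$ in round $t_{m+1}$. For $i$ in the epoch, consecutive members of the list
$$h_k[i],\quad a_k,\quad h_k[t_{m+1}],\quad b$$
are within $\sqrt{3\Delta}$ of each other by Lemma 2(2). Any two estimates in the epoch are therefore within $6\sqrt{3\Delta}$. Also $s_k[i]^2\le p_k[i+1]-p_k[i]\le\Delta$. Finally, $(1+6\sqrt3)^2<130$. ∎

Within a single round trip, two nodes may never share a beacon, because other nodes can keep introducing smaller labels. We show that this happens only a few times along a path.

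Fix a cell $I$. Let $\nu_l\le\infty$ be the first round $i$ in which $I$ is active and $p_l[i]\ge\theta$, and put
$$S_v:=\{l:\nu_l<\infty,\ (l,\nu_l)\preceq v\}.$$
For nodes $k,j$, choose a path $\pi$ from $(k,\nu_k)$ to the earliest event $v$ of node $j$ with $(k,\nu_k)\preceq v$. Make this choice by a fixed rule that depends only on the graphs and the endpoints. Let $Z(I,k,j)$ be the number of distinct nodes that have the least label for $I$ in $S_v$ for some $v$ on $\pi$. Here we regard a label as drawn in advance for every node and cell. If there is no such path, put $Z(I,k,j)=0$. Clearly $Z\le N$.

**Lemma 4**

1. *Let $(\sigma,\tau)$ be the round trip of $j$ through $(k,i)$, with $\tau<\infty$. Put $\Delta=\max\{p_j[\tau]-p_j[\sigma],\delta[i]\}$ and $I=I(p_j[\sigma],\Delta)$. Then*
$$\|h_j[i]-h_k[i]\|\le\big(2Z(I,k,j)+3\big)\sqrt{3\Delta}.\tag{7}$$
2. *If the inputs are fixed as in Theorem 1(e), then $\mathbb E\,2^{Z(I,k,j)}\le N+1$ for every fixed $I,k,j$.*

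*Proof.* 1. The events $(k,i)$, $(j,i)$, and $(j,\tau)$ have progress in $[p_j[\sigma],p_j[\tau]]$, so they occupy $I$. Hence $\nu_k\le i$, the path $\pi$ exists, and its last event $w$ satisfies $w\preceq(j,\tau)$. Every event $v$ on $\pi$ therefore occupies $I$ and has $p_v-\theta\le3\Delta$.

For such $v$ and $l\in S_v$, the event $(l,\nu_l)$ also occupies $I$, so it is the event at which $l$ created its anchor. By Lemma 2(3), the beacon at $v$ is the anchor of the node with the least label in $S_v$.

The sets $S_v$ increase along $\pi$, so the beacon changes $Z-1$ times. At each change, the old and the new beacon are both within $\sqrt{3\Delta}$ of the current estimate, by Lemma 2(2). Including the two ends of the path, we obtain
$$\|h_k[\nu_k]-h_w\|\le2Z\sqrt{3\Delta}.$$
The point $h_k[\nu_k]$ is the anchor of $k$, so it is within $\sqrt{3\Delta}$ of $h_k[i]$. Both $h_w$ and $h_j[i]$ are within $\sqrt{3\Delta}$ of the anchor of $j$. This proves (7).

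2. The labels influence the estimates, so we first show that the times $\nu_l$ do not depend on the labels for $I$. Compare two runs that differ only in those labels. We claim that they have the same events of progress below $\theta$, with the same stored data at these events.

This holds in round $0$. Consider an event $v$ in a later round. If one of its immediate predecessors has progress at least $\theta$, then $p_v\ge\theta$ in both runs. Otherwise, all immediate predecessors have the same data in both runs, so $c_v$ is the same. If moreover $p_v<\theta$, then $v$ uses no label for $I$, and its stored data are also the same. The claim follows by induction.

Now condition on the labels for all other cells. The path $\pi$ and the sets $S_v$ are then fixed, while the labels for $I$ remain independent and uniform. List the nodes in order of first appearance in the sets $S_v$, breaking ties by index. Then $Z$ is at most the number of running minima in the list of their labels.

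The rank of the $n$th label among the first $n$ labels is uniform, and these ranks are independent. Thus the $n$th label is a running minimum with probability $1/n$, independently over $n$, and
$$\mathbb E\,2^Z\le\prod_{n=1}^N(1+1/n)=N+1.\qquad∎$$

*Proof of Theorem 1.* (a) A record stored in round $i+1$ was either stored in round $i$, or is a fusion of such records and their updates (1). By Lemma 1(2)–(3), both $R[i]$ and the maximum of $q_c(h^\star)$ over stored records are nonincreasing for $i\ge K$. A stored record has no more progress than the current record of its holder. Hence, for $i\ge K$,
$$\|h_k[i]-h^\star\|^2+p_k[i]\le\max_lp_l[K]+R^2.\tag{8}$$

(b) The sequence $p_k[i]$ is nondecreasing and bounded, so it converges and $s_k[i]\to0$. Given $\Delta>0$, choose $i$ with $\delta[i]\le\Delta$ and $\lim_tp_k[t]\le p_k[i]+\Delta$. From round $i$ on, node $k$ occupies $I(p_k[i],\Delta)$ and stays within $\sqrt{3\Delta}$ of one anchor. Its estimates are thus a Cauchy sequence.

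For two nodes as in the statement, $\tau$ is always finite and $\sigma\to\infty$ as $i\to\infty$. Then $\Delta\to0$ in (7), while $Z\le N$, so the limits agree.

(c) Sum Lemma 2(1) along the chain, followed by one more step, and use (8).

(d) By (a) and Lemma 1(3), $E_0\le3R$. Over the complete epochs $m\ge1$, (8) gives $\sum_m(\bar p_{m+1}-\bar p_{m-1})\le2R^2$. Since $t_m\ge m$, we also have $\sum_{m\ge1}\delta[t_m]\le\rho^2$. Lemma 3 bounds the sum in (4) by $269R^2+130\rho^2$.

(e) List the cells with left endpoint at most $R^2$ as $I_1,I_2,\dots$ in order of nonincreasing scale. By Lemma 4(2) and Markov's inequality,
$$\Pr\big\{2^{Z(I_n,k,j)}\ge4N^3n^2/\eta\big\}\le\frac{\eta}{2N^2n^2}.$$
These probabilities sum to less than $\eta$ over all $n,k,j$. Suppose that none of these events occurs, and let $L\ge1$ be the logarithm in (5).

Let $\tau<\infty$. The cells of scale at least $\Delta$ have distinct left endpoints, all multiples of the least power of two that is at least $\Delta$. The cell in Lemma 4(1) therefore has index $n\le1+R^2/\Delta$, which gives $Z\le3L$. By Lemma 2(1), both $s_j[i]$ and $s_k[i]$ are at most $\sqrt\Delta$. So the left side of (5) is at most
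$$\big(1+(6L+3)\sqrt3\big)\sqrt\Delta\le17L\sqrt\Delta.$$

If $\tau=\infty$, both events have progress at least $p_j[\sigma]$. By (8), both estimates are within $\sqrt\Delta$ of $h^\star$, and the left side of (5) is at most $3\sqrt\Delta$. ∎

### 3.4. Optimality on every network

Call an algorithm *causal* if each estimate $h_v$ is a function of the entire graph sequence, a shared random seed, and the entire functions $\Theta_u$ with $u\prec v$. This class allows unlimited messages, memory, and computation.

**Theorem 2** *(Lower bounds for each graph sequence)*
*Fix $N$, a horizon $T$, $R>0$, and $\eta\in(0,1)$, and let $M$ be sufficiently large in terms of $N,T,\eta$. Fix any graph sequence and any causal algorithm. In each case below, there are nonnegative, convex, 1-Lipschitz costs with a common zero of norm at most $R$ for which the stated inequalities hold in all rounds $i<T$, simultaneously, with probability at least $1-\eta$.*

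*(a) (Chains) Given numbers $\varepsilon_u\ge0$ whose squares sum to at most $R^2$ on every chain,*
$$\Theta_u(h_u)\ge\sqrt{1-\eta}\ \varepsilon_u\quad\text{for every event }u.$$

*(b) (Epochs) Let $t_0=0$. Given numbers $\varepsilon_m\ge0$ with $\sum_m\varepsilon_m^2\le R^2$,*
$$\max_{j,k}\Theta_k[i](h_j[i])\ge\sqrt{1-\eta}\ \varepsilon_m\quad\text{for every round $i$ of every complete epoch }m.$$

*(c) (Round trips) Given a node $j$ and a nondecreasing function $P:\{0,1,\dots,\infty\}\to[0,R^2]$,*
$$\max\{\Theta_k[i](h_j[i]),\ \Theta_j[i](h_k[i])\}\ge\tfrac12\sqrt{(1-\eta)\big(P(\tau)-P(\sigma)\big)}$$
*for every event $(k,i)$, where $(\sigma,\tau)$ is the round trip of $j$ through that event.*

*Proof.* All three cases use one construction. Assign to each event $u$ before round $T$ a set $J_u\subseteq[0,R^2)$ that is a union of at most two half-open intervals. Put $W_v:=\bigcup_{u\prec v}J_u$, and write $|\cdot|$ for length. We construct costs such that, with probability at least $1-\eta$,
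$$\Theta_u(h_v)^2\ge(1-\eta)\,|J_u\setminus W_v|\quad\text{for all }u,v.\tag{9}$$

The endpoints divide $[0,R^2)$ into at most $4NT+1$ pieces. Give each piece $A$ its own block of $d$ coordinates. On this block, let $h^\star$ be $\sqrt{|A|}$ times the $X_A$th unit vector, where the $X_A$ are independent and uniform on $\{1,\dots,d\}$. Set any remaining coordinates to zero, so that $\|h^\star\|=R$. Let $\Theta_u(h)$ be the norm of the restriction of $h-h^\star$ to the blocks of the pieces in $J_u$. Later costs are zero.

Suppose that $A$ is disjoint from $W_v$, and let $x$ be the corresponding block of $h_v$. By causality, $x$ is independent of $X_A$. If $x=0$, its squared distance to the block of $h^\star$ is $|A|$. Otherwise, projecting that block onto the span of $x$ shows that the squared distance is at least
$$|A|\big(1-x_{X_A}^2/\|x\|^2\big).$$
At most $1/\eta$ coordinates satisfy $x_n^2>\eta\|x\|^2$. So the squared distance is below $(1-\eta)|A|$ with probability at most $1/(d\eta)$.

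Take $d\ge NT(4NT+1)/\eta^2$. A union bound over $A$ and $v$, followed by summation over the blocks, gives (9). By averaging, some fixed choice of the $X_A$ gives (9) with probability at least $1-\eta$ over the seed.

(a) Let $\beta_u$ be the largest sum of the numbers $\varepsilon_w^2$ over a chain of events $w\prec u$, with the empty chain allowed. Take $J_u=[\beta_u,\beta_u+\varepsilon_u^2)$. Then $W_u\subseteq[0,\beta_u)$, and we apply (9) with $v=u$.

(b) Choose disjoint intervals $J^m$ of lengths $\varepsilon_m^2$. By the minimality of $t_{m+1}$, there are nodes $k,j$, depending on $m$, with $(k,t_m)\not\prec(j,t_{m+1}-1)$. Assign $J^m$ to the events of node $k$ in epoch $m$, and the empty set to all remaining events. No event carrying $J^m$ precedes an event of node $j$ in this epoch. Apply (9) with $u=(k,i)$ and $v=(j,i)$.

(c) Let $\tau(u)$ be the end of the round trip of $j$ through $u$. Take $J_u=[0,P(\tau(u))/2)$. For $u=(j,t)$, add the interval $[R^2/2,\ (R^2+P(t))/2)$.

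Every $u\prec(j,i)$ has $\tau(u)\le i$. Using the lower half of $[0,R^2)$ in (9), we get
$$\Theta_k[i](h_j[i])^2\ge(1-\eta)\big(P(\tau)-P(i)\big)/2.$$
Every $(j,t)\prec(k,i)$ has $t\le\sigma$. Using the upper half, we get
$$\Theta_j[i](h_k[i])^2\ge(1-\eta)\big(P(i)-P(\sigma)\big)/2.$$
The larger of the two left sides is at least their average. ∎

**Remark 1** Start Algorithm 1 at zero, with 1-Lipschitz costs and a common minimizer of norm at most $R$. By Theorem 1(c), its excess local costs form an array of the kind allowed in Theorem 2(a). In high dimension, essentially the same array can therefore be forced on any causal algorithm on the same network. Similarly, Theorem 2(b) matches (4) up to an absolute constant when $\rho\le R$. Theorem 2(c), with $P(t)=p_j[t]$, matches (5) for all $k$ and $i$ at once, apart from a constant, the logarithm, and the floor $\delta[i]$.

## 4. APPLICATION TO INCONSISTENT DATA

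### 4.1. Source localization with inflated sets

In energy-based localization [17], the measurement of sensor $k$ defines a disk $D_k$ that should contain the source. Noise can make the intersection of the disks empty. The simulations in [1] enlarge the disks on a fixed time schedule. Such a schedule cannot suit every network, since during a long outage the disks may become uninformative before the nodes have communicated.

Take $\Theta_k(h)=d(h,D_k)$, the distance to the disk. Then $\{\Theta_k\le e\}$ is the disk with its radius enlarged by $e\ge0$, and the least enlargement that gives a common point is $\min_h\max_k\Theta_k(h)$. We approach this value by tying the inflation to the progress.

### 4.2. Proposed algorithm with automatic inflation

We allow any nonnegative, convex, $G$-Lipschitz costs such that $F(h):=\sup_{k,i}\Theta_k[i](h)$ is finite. Neither a common minimizer nor knowledge of the infima is assumed. Fix $\gamma>0$ and put
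$$\Phi:=\min_h\{F(h)+\gamma\|h\|^2\}.$$

**Algorithm 2** *Run Algorithm 1 from $h_k[0]=0$, with Step 2 replaced as follows. Given $c_k[i]=(x,p)$ and $g\in\partial\Theta_k[i](x)$, let $\tilde c$ be the record with*
$$q_{\tilde c}(h)=\|h\|^2+\big(\Theta_k[i](x)+\langle g,h-x\rangle\big)/\gamma.$$
*Let $c_k'[i]=(x',p')$ be the fusion of $c_k[i]$ and $\tilde c$, and redefine $s_k[i]:=\sqrt{p'-p}$.*

This step leaves the record unchanged exactly when $q_{\tilde c}(x)\le p$, that is, when
$$\Theta_k[i](h_k[i])\le e_k[i]:=\gamma\big(p_k[i]-\|h_k[i]\|^2\big).$$
Thus $e_k[i]$ is the inflation chosen by the node.

**Theorem 3** *(Automatic inflation)*
*Under the assumptions of this subsection, with $t_0=0$, Algorithm 2 has the following properties on every graph sequence.*

*(a) For every $\varepsilon>0$, at most*
$$\frac{260\,G^2}{\gamma\varepsilon}+\frac{2\Phi+12G\rho}{\varepsilon}+3$$
*complete epochs contain a round $i$ with $\max_{j,k}\Theta_k[i](h_j[i])>\Phi+\varepsilon$.*

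*(b) If every epoch is complete, all estimates converge to a common point $\hat h$. If the costs are also constant in time, then $\hat h$ minimizes $F+\gamma\|\cdot\|^2$ and $e_k[i]\to F(\hat h)$.*

*Proof.* The initial records and the records $\tilde c$ satisfy $q_c\le\|\cdot\|^2+F/\gamma$. Fusion preserves this inequality by Lemma 1(2). Taking minima shows that no progress value exceeds $\Phi/\gamma$.

Lemma 1(1) gives $q_{\tilde c}(x')\le p'$ and $\|x'-x\|\le s_k[i]$. Hence
$$\Theta_k[i](h_k[i])\le\gamma\big(p'-\|x'\|^2\big)+G\,s_k[i].\tag{10}$$

(a) Put $y_m:=\Phi+\varepsilon-\gamma\bar p_m$. This sequence is nonincreasing and lies in $[\varepsilon,\Phi+\varepsilon]$. By (10), every cost $\Theta_k[i](h_j[i])$ in a complete epoch $m$ is at most $\gamma\bar p_{m+1}+GE_m$. If an epoch $m\ge1$ is counted in (a), then $y_{m+1}<GE_m$, and Lemma 3 gives
$$y_{m+1}^2<130\,G^2\max\{(y_{m-1}-y_{m+1})/\gamma,\ \delta[t_m]\}.$$

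If the second term attains the maximum, then $m+1<12G\rho/\varepsilon$. Otherwise $y_{m-1}>y_{m+1}+\kappa y_{m+1}^2$ with $\kappa:=\gamma/(130G^2)$, and so
$$\frac1{y_{m+1}}-\frac1{y_{m-1}}>\frac{\kappa}{1+\kappa(\Phi+\varepsilon)}.$$
The left sides are nonnegative for all $m$ and sum to at most $2/\varepsilon$. There are thus at most $2/(\kappa\varepsilon)+2\Phi/\varepsilon+2$ epochs of this second kind. Adding both kinds and epoch $0$ gives the bound.

(b) The proof of Theorem 1(b) uses only Lemma 2, Lemma 4(1), and bounded progress. It gives a common limit $\hat h$ and $s_k[i]\to0$. By Lemma 2(1), the progress values have a common limit $\hat p$. For constant costs, passing to the limit in (10) and maximizing over $k$ yields
$$F(\hat h)+\gamma\|\hat h\|^2\le\gamma\hat p\le\Phi.$$
By the definition of $\Phi$, both inequalities are equalities. This proves both claims. ∎

**Remark 2** Suppose that $F$ has a minimizer of norm at most $R$, and choose $\gamma=\varepsilon/R^2$. Then $\Phi\le\min F+\varepsilon$. Outside $260G^2R^2/\varepsilon^2+O(1/\varepsilon)$ complete epochs, every estimate in a complete epoch satisfies every current constraint inflated by $\min F+2\varepsilon$. By Theorem 2(b), no dimension-free bound for time-varying costs improves the order $G^2R^2/\varepsilon^2$, even for consistent data.

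## 5. FINAL REMARKS

For Lipschitz costs with known minimum values and a common minimizer, the dimension-free limits of learning are set by the chains, epochs, and round trips of the network. One algorithm with logarithmic messages attains the first limit exactly, the second up to a constant, and the third up to a logarithm for inputs fixed in advance.

The analysis assumes exact arithmetic and noiseless reception on the links that are present. The lower bounds require high dimension, so faster dimension-dependent rates are not excluded. For inconsistent data we control the largest local cost, not the sum. We have not determined whether the logarithm in (5), or the logarithmic message size, is necessary.
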